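# Second Order Point Estimation of Mixed States by Separable Measurements

Claude

*Autonomous unpublished manuscript*

> **Abstract:** The smallest weighted mean quadratic error with which an invertible density matrix can be estimated from $n$ copies by separable measurements is known to order $1/n$. The term of order $1/n^2$ is determined here, for a qubit with any smooth positive definite weight, and for a $k$-level system when the optimal Fisher matrix satisfies an interiority condition. The lower bound holds for all unbiased separable schemes after an arbitrarily local average over the true state. It is attained by an exactly unbiased three-stage scheme which imposes quotas on the outcomes. For a qubit with Bloch vector of length $r<1$ and the Bures weight, the Gill–Massar bound is missed by $14r^2/(5(1-r^2))$ copies. At invertible states, quotas also make the information loss of every finite, informationally complete rank-one POVM tend to zero. At the centre of the Bloch ball, adaptive spin measurements asymptotically lose four copies against minimal tomography, in the weight for which the latter is optimal.

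## 1 Introduction

The accuracy of state estimation depends on how the copies are shared among the measurements. Petz, Hangos and Magyar [1] showed this for a qubit. In standard tomography a Pauli observable is drawn at random for each copy. If each observable receives a fixed quota of $n/3$ copies instead, the mean quadratic error matrix decreases. Like minimal tomography [2], this complementary scheme attains its Cramér–Rao bound exactly, at every invertible state. A general POVM has no settings among which the copies could be shared. We ask whether quotas can be imposed on its *outcomes*, and how many copies are still wasted when this is done in the best way.

The first order theory does not see a bounded number of copies. Hayashi [3] and Gill and Massar [4] found the optimal error $c(\theta)/n+o(1/n)$ for a qubit measured one copy at a time. See also [5, 6] for adaptive schemes and [7] for overcomplete measurements. We determine the next term. For a qubit with Bloch vector $\theta$, put $r=|\theta|<1$ and $\tau=\sqrt{1-r^2}$, and let $H$ be the quantum Fisher matrix. For the mean quadratic error matrix $V_n$ of an unbiased separable scheme, the optimal expansions are

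$$
\operatorname{Tr}HV_n=\frac9n+\frac{126\,r^2}{5\tau^2}\,\frac1{n^2}+o(n^{-2}),
$$

$$
\operatorname{Tr}V_n=\frac{(2+\tau)^2}{n}+\frac{2(1-\tau)(2+4\tau+\tau^2)}{\tau(1+\tau)(2+2\tau+\tau^2)}\,\frac1{n^2}+o(n^{-2}).
$$

Each is attained locally uniformly, and neither can be improved on average over any open set of states. They follow from a formula for $k$-level systems, valid under conditions (A) and (B) below. This formula also gives the optimal Bayes error for smooth priors supported away from the boundary, with no unbiasedness assumption.

Several ideas come from classical statistics. The second order loss of information in a fixed experiment is Efron's curvature [8], and it can be reduced by sequential stopping [9]. The closest precursor of our quota rule is due to Lane [10], who adjusts later allocations so that the observed information approaches a target. We also use leave-one-out averaging and the integration by parts behind the van Trees inequality [11]. In the present problem the first order optimal measurement need not be unique, and the second order selects among the candidates through third moments. Moreover, the lower bound has to cover separable measurements which are not sequential experiments.

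As far as we recall, higher order expansions for adaptive quantum estimates were also considered by Hayashi and Matsumoto. We know of no earlier determination of the optimal coefficient for an unknown mixed qubit.

## 2 The estimation scheme

Let $B_1,\dots,B_d$, $d=k^2-1$, be a basis of the traceless self-adjoint $k\times k$ matrices. Put $\rho_\theta=I/k+\sum_a\theta_aB_a$ and $\Theta=\{\theta:\rho_\theta>0\}$. For a rank-one projection $P$, let

$$
p_\theta(P)=\operatorname{Tr}\rho_\theta P,\qquad s(P,\theta)=\nabla_\theta\log p_\theta(P).
$$

Every measurement can be refined to one of rank one. Therefore a **POVM** will mean a positive measure $F$ on the rank-one projections with $\int P\,dF=I$. The POVMs form a weakly compact convex set. The **Fisher matrix** and the third moment of the score $s$ are

$$
J_F(\theta)=\int ss^\top p_\theta\,dF,\qquad \kappa_F(\theta)[z]=\int s\,(s\cdot z)^2\,p_\theta\,dF\quad(z\in\mathbb R^d).
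$$

On compact subsets of $\Theta$, the functions $s,J_F,\kappa_F$ and their derivatives are bounded uniformly in $P$ and $F$. Since $p_\theta$ is affine in $\theta$, for $t,\theta\in\Theta$ we have

$$
\frac{p_\theta(P)}{p_t(P)}=1+s(P,t)\cdot(\theta-t),\qquad s(P,\theta)=\frac{s(P,t)}{1+s(P,t)\cdot(\theta-t)}. \tag{1}
$$

Hence, also for non-invertible $\rho_\theta$,

$$
\int s(P,t)\,p_\theta(P)\,dF=J_F(t)(\theta-t). \tag{2}
$$

A **separable scheme** on $n$ copies consists of a measure space $(X,\omega)$, rank-one projections $P_j(x)$ with

$$
\int P_1(x)\otimes\dots\otimes P_n(x)\,d\omega=I,
$$

and an estimate $\Phi:X\to\mathbb R^d$. Up to refinement, this covers all measurements with separable effects, in particular all adaptive measurements of single copies. The density of the outcome is $L_x(\theta)=\prod_jp_\theta(P_j(x))$, and the total score is $S(\theta)=\sum_js(P_j,\theta)$. The **mean quadratic error matrix** is $V_n(\theta)=E_\theta(\Phi-\theta)(\Phi-\theta)^\top$.

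The second part of the next lemma is the argument of [4].

**Lemma 1.** *(i) If a probability measure $\mu$ satisfies $\int s(P,t)\,d\mu=0$, then $\mu/p_t$ is a POVM.*

*(ii) For every separable scheme and every $\theta\in\Theta$ there is a POVM $F$ with $E_\theta SS^\top=nJ_F(\theta)$.*

*Proof.* (i) By (1), $\int p_\theta\,d\mu/p_t=1$ for all $\theta$.

(ii) The expectations of $s(P_j,\theta)_a$ and of $s(P_i,\theta)_a\,s(P_j,\theta)_b$, $i\ne j$, are traces of tensor products containing a traceless factor. So they vanish. By (i), the law of $P_j$ is $p_\theta F_j$ for a POVM $F_j$. Take the average of the $F_j$. $\square$

The symbol $\mathcal C$ denotes one of three compact convex classes of POVMs:

- $\mathcal C_{\rm all}$, all POVMs;
- $\mathcal C_{\rm spin}$, the mixtures of spin measurements of a qubit;
- $\mathcal C_\Pi$, the POVMs supported in a given finite set $\Pi$.

A **$\mathcal C_{\rm all}$-scheme** is any separable scheme. For the other two classes, a **$\mathcal C$-scheme** measures the copies one after another, each with a member of $\mathcal C$ that may depend on the past. Let $\mathcal A(\theta)$ be the affine hull of all the matrices $J_F(\theta)$. In the third case only $F\in\mathcal C_\Pi$ is used here.

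The error is measured by $\operatorname{Tr}W(\theta)V_n(\theta)$ on an open convex set $\Omega\subset\Theta$. We make two assumptions.

**(A)** $W=JKJ$, where $J$ and $K$ are smooth positive definite matrix functions on $\Omega$, and $\operatorname{Tr}K(\theta)J_F(\theta)$ has the same value $c(\theta)$ for every POVM $F$.

**(B)** $J(\theta)\in\mathcal A(\theta)$. For every compact subset of $\Omega$ there is $\eta>0$ such that, for $\theta$ in this subset, every matrix of $\mathcal A(\theta)$ within distance $\eta$ of $J(\theta)$ equals $J_F(\theta)$ for some $F\in\mathcal C$.

For a qubit they hold for every smooth positive definite weight (Section 5). Two examples in arbitrary dimension follow.

**Example 1.** Let $W$ be smooth and positive definite. Suppose that for each $\theta\in\Omega$ the minimizer $J(\theta)$ of $\operatorname{Tr}W(\theta)J^{-1}$ over the set $\{J_F(\theta)\}$ lies in the relative interior of this set. Then (A) and (B) hold for $\mathcal C_{\rm all}$, with $K=J^{-1}WJ^{-1}$.

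Indeed, stationarity says that $\operatorname{Tr}K(J_F-J)=0$ for all $F$. To see the dependence on $\theta$, put $Q=\rho_\theta^{1/2}P\rho_\theta^{1/2}/p_\theta(P)$. POVMs correspond to distributions of the projection $Q$ with mean $\rho_\theta$, and $s_a=\operatorname{Tr}Q\rho_\theta^{-1/2}B_a\rho_\theta^{-1/2}$. Thus $\{J_F(\theta)\}$ is an injective affine image, smooth in $\theta$, of the slice $\operatorname{Tr}_2\Sigma=\rho_\theta$ of the fixed convex set $\mathcal S=\operatorname{conv}\{Q\otimes Q\}$. Since $\rho_\theta>0$, the relative interior of the slice is its intersection with the relative interior of $\mathcal S$. The function $J\mapsto\operatorname{Tr}WJ^{-1}$ has a positive definite Hessian, so the implicit function theorem makes $J(\theta)$ smooth. Compactness gives (B).

This also shows that interiority is an open condition. For the Hilbert–Schmidt and Bures weights at $\theta=0$, the minimizer is unitarily invariant. It is then the barycentre of the invariant measure on $\{Q\otimes Q\}$, which is interior. So these two weights are covered near the maximally mixed state for every $k$. $\square$

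**Example 2.** Let $F$ be an informationally complete POVM with finite support $\Pi$. Take $J=J_F$ and $K=H^{-1}$, where $H$ is the quantum Fisher matrix of the symmetric logarithmic derivatives. The Gill–Massar identity [4] states that $\operatorname{Tr}H^{-1}J_{F'}=k-1$ on $\Theta$ for every rank-one POVM $F'$. This is (A).

Condition (B) holds for $\mathcal C_\Pi$. Indeed, $F+\nu$ is a POVM for every small signed measure $\nu$ on $\Pi$ with $\int P\,d\nu=0$. On these measures the map $\nu\mapsto J_\nu(\theta)$ has kernel $\{\nu:\int P\otimes P\,d\nu/p_\theta=0\}$, so its rank does not depend on $\theta$. $\square$

Write $\|v\|^2=v^\top K(\theta)v$. If $\Phi$ is unbiased, differentiation gives $E_\theta S(\Phi-\theta)^\top=I$. Together with Lemma 1 and $\operatorname{Tr}KJ=c$, this yields

$$
n^2\operatorname{Tr}WV_n-nc=E_\theta\|S(\theta)-nJ(\theta)(\Phi-\theta)\|^2. \tag{3}
$$

In particular $\operatorname{Tr}WV_n\ge c/n$, which is the first order bound.

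## 3 The lower bound

For $F\in\mathcal C$ with $J_F(\theta)=J(\theta)$, define the quadratic map

$$
q_F(z)=\kappa_F(\theta)[z]+(\partial_zJ(\theta))\,z,
$$

where $\partial_z$ is the directional derivative. Let $Z$ be a centred Gaussian vector with covariance $J(\theta)^{-1}$. The **second order coefficient** is

$$
\Delta(\theta)=\min\Big\{E\|q_F(Z)-Eq_F(Z)\|^2:\ F\in\mathcal C,\ J_F(\theta)=J(\theta)\Big\}. \tag{4}
$$

Since $c/n+\Delta/n^2=c/(n-\Delta/c)+O(n^{-3})$, the ratio $\Delta/c$ counts wasted copies.

**Lemma 2.** *Under (A) and (B), $\Delta$ is continuous.*

*Proof.* Lower semicontinuity follows from the compactness of $\mathcal C$. Let $\theta_j\to\theta$ and let $F$ be optimal at $\theta$. Choose $\lambda_j\to\infty$ so slowly that $\lambda_j(J(\theta_j)-J_F(\theta_j))\to0$. By (B), for large $j$,

$$
J(\theta_j)+\lambda_j\big(J(\theta_j)-J_F(\theta_j)\big)=J_{F_j}(\theta_j)
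$$

with $F_j\in\mathcal C$. The POVM $(\lambda_jF+F_j)/(\lambda_j+1)$ is admissible in (4) at $\theta_j$, and it tends to $F$. This gives upper semicontinuity. $\square$

The key estimate concerns a single sequence of outcomes. For a standard Gaussian vector $Z_0$ in $\mathbb R^d$, let $\gamma_R$ be the infimum of $\operatorname{Var}(f(Z_0)\mid |Z_0|\le R)/\operatorname{Var}f(Z_0)$ over the non-zero quadratic forms $f$. These forms span a finite dimensional space, so $\gamma_R\to1$ as $R\to\infty$. Put

$$
U_n(u)=\{u+z/\sqrt n:\ z^\top J(u)z\le R^2\}.
$$

**Lemma 3.** *Assume (A) and (B). Fix $R>0$, a compact set $C\subset\Omega$ and a continuous vector field $\xi$ on $\Omega$. For $u\in C$ and projections $P_1,\dots,P_n$, put $L(\theta)=\prod_jp_\theta(P_j)$ and*

$$
D(\theta)=S(\theta)+\xi(\theta)-nJ(\theta)(u-\theta).
$$

*If $\mathcal C\ne\mathcal C_{\rm all}$, suppose also that the empirical second and third moments of $s(P_j,u)$ are within $2n^{-1/4}$ of the moments at $u$ of some member of $\mathcal C$. Then, uniformly in $u$ and the $P_j$,*

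$$
\int_{U_n(u)}\|D\|^2L\,d\theta\ge\big(\gamma_R\Delta(u)-o(1)\big)\int_{U_n(u)}L\,d\theta .
$$

*Proof.* Otherwise there is a sequence along which the $L$-average of $\|D\|^2$ is at most $\gamma_R\Delta(u_n)-\epsilon$, with $\epsilon>0$. We may assume that $u_n\to u$ and that the empirical measures $\mu_n$ of the $P_j$ converge weakly to $\mu$. Put $\Gamma_n=\int ss^\top(P,u_n)\,d\mu_n$. For $\theta=u_n+z/\sqrt n\in U_n(u_n)$, expansion of (1) gives

$$
D(\theta)=a_n+A_nz+q_n(z)+o(1),\qquad
\log\frac{L(\theta)}{L(u_n)}=\frac{S(u_n)\cdot z}{\sqrt n}-\frac12z^\top\Gamma_nz+o(1),
$$

where

$$
a_n=S(u_n)+\xi(u_n),\qquad A_n=\sqrt n\,(J(u_n)-\Gamma_n),
$$

$$
q_n(z)=\int s\,(s\cdot z)^2d\mu_n+(\partial_zJ(u_n))z .
$$

Here $q_n$ is bounded and $A_n=O(\sqrt n)$. If $|a_n|/\sqrt n$ were unbounded, then $\|D\|$ would tend to infinity on the whole of $U_n(u_n)$ along a subsequence. So $a_n=O(\sqrt n)$. Consequently $L/L(u_n)$ is bounded above and away from zero on $U_n(u_n)$.

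The polynomials $a_n+A_nz$ are therefore bounded in $L^2$ of a fixed ball. Hence $a_n$ and $A_n$ are bounded, and we may assume that they converge to $a$ and $A$. It follows that

$$
\int s(P,u)\,d\mu=0,\qquad \int ss^\top(P,u)\,d\mu=J(u).
$$

By Lemma 1(i), or by the additional hypothesis and compactness, $q_n\to q_F$ for an $F$ admissible in (4) at $u$.

The normalized density of $z$ converges to that of $Z$ conditioned on $Z^\top J(u)Z\le R^2$. This law is symmetric, so $AZ$ is orthogonal to $a+q_F(Z)$. The limit of the averages is thus at least the conditional variance of $q_F(Z)$ in the norm $\|\cdot\|$. That variance is at least $\gamma_R\Delta(u)$, which contradicts the choice of the sequence and Lemma 2. $\square$

**Theorem 1.** *Assume (A) and (B), and let $\pi\ge0$ be continuous with compact support in $\Omega$. Every sequence of unbiased $\mathcal C$-schemes satisfies*

$$
\liminf_{n\to\infty}\ n^2\int\Big(\operatorname{Tr}WV_n-\frac cn\Big)\pi\,d\theta\ \ge\ \int\Delta\,\pi\,d\theta .
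$$

*Proof.* We prove a more general inequality. Let the $\mathcal C$-schemes, unbiased or not, satisfy $\int\operatorname{Tr}V_n\,\pi\,d\theta=O(1/n)$ along a sequence of values of $n$. Then, along this sequence and for every continuous $\xi$,

$$
\liminf\int E_\theta\|S+\xi-nJ(\Phi-\theta)\|^2\,\pi\,d\theta\ \ge\ \int\Delta\,\pi\,d\theta . \tag{5}
$$

By (3), the theorem is the case $\xi=0$. The hypothesis holds along a subsequence realizing the lower limit whenever that limit is finite.

Take a compact set $C\subset\Omega$ containing a neighbourhood of the support of $\pi$. Let $X'$ be the set of outcomes $x$ to which Lemma 3 applies with $u=\Phi(x)\in C$. Write the integral in (5) as a double integral, and keep only the pairs with $x\in X'$ and $\theta\in U_n(\Phi(x))$. Lemma 3 and the uniform continuity of $\pi$ and $\Delta$ give the lower bound

$$
\gamma_R\int\Delta(\theta)\pi(\theta)\operatorname{Prob}_\theta\big(x\in X',\ \theta\in U_n(\Phi(x))\big)\,d\theta-o(1).
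$$

By Chebyshev's inequality, the $\pi$-integral of the probability that $\Phi\notin C$ or $\theta\notin U_n(\Phi)$ is $O(R^{-2})$ for large $n$.

For $\mathcal C\ne\mathcal C_{\rm all}$ we must also check the moment hypothesis. Let $\bar F\in\mathcal C$ be the average of the POVMs actually used. The empirical moments of $s(P_j,\theta)$ differ from those of $\bar F$ at $\theta$ by averages of bounded martingale differences. These are at most $n^{-1/4}$ with probability $1-O(n^{-1/2})$. When $\theta\in U_n(\Phi)$, replacing $\theta$ by $\Phi$ costs only $O(n^{-1/2})$.

Now let $n\to\infty$ and then $R\to\infty$. $\square$

The averaging cannot be omitted. If $J_F(t)=J(t)$, then by (2) the sample mean of $t+J(t)^{-1}s(P,t)$ is unbiased, and its error at the one point $t$ is exactly $c(t)/n$.

If $\Delta(\theta)=0$, the symmetry of third moments forces $\partial_aJ_{bl}=\partial_bJ_{al}$ at $\theta$. So copies are wasted wherever $J$ violates the integrability condition for a Hessian. For $J$ a constant multiple of $H$, this obstruction is the torsion studied by Nagaoka and Fujiwara [12].

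## 4 Estimation with quotas

**Theorem 2.** *Assume (A) and (B). There are three-stage adaptive $\mathcal C$-schemes with finitely many outcomes, unbiased at every state, such that locally uniformly on $\Omega$*

$$
nV_n\to J^{-1},\qquad \operatorname{Tr}WV_n=\frac cn+\frac\Delta{n^2}+o(n^{-2}).
$$

*Both relations remain true for the constrained estimate of [1], the nearest density matrix in the Hilbert–Schmidt distance.*

*Proof.* By a diagonal argument it suffices to obtain uniformity on a fixed compact set $C$, for large $n$. Let $C'\subset\Omega$ be compact and convex, with $C$ in its interior. By Carathéodory's theorem, all POVMs below can be chosen with finite support. Fix an informationally complete $F_0\in\mathcal C$. By (2), $y(P)=J_{F_0}(0)^{-1}s(P,0)$ is an unbiased estimate for $F_0$. Put

$$
n_0=\lfloor n^{1/4}\rfloor,\quad m=\lfloor n^{15/16}\rfloor,\quad N=n-n_0-m,\quad M=N+m-1,\quad \epsilon=n^{-1/8}.
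$$

**The measurements.** In the first stage, measure $F_0$ on $n_0$ copies. Let $\vartheta$ be the point of $C'$ nearest to the average of $y$, and let $F_\vartheta$ attain the minimum (4) at $\vartheta$.

In the second stage, measure $F_1=\epsilon F_0+(1-\epsilon)F_\vartheta$ on $N$ copies, choosing between the two POVMs by independent coin tosses. Call the outcomes $P_1,\dots,P_N$ and write $J_1=J_{F_1}$. This matrix is uniformly positive definite on $C'$, because $J_{F_\vartheta}(\vartheta)=J(\vartheta)$ and the ratios $p_t/p_\vartheta$ are bounded there.

For each $i$, let $T_i$ maximize $\sum_{j\ne i}\log p_t(P_j)$ over $t\in C'$, and let $G_i=\sum_{j\ne i}ss^\top(P_j,T_i)$. Choose $F^{(i)}\in\mathcal C$ satisfying the **quota equation**

$$
G_i+mJ_{F^{(i)}}(T_i)=MJ(T_i). \tag{6}
$$

If there is no solution, put $F^{(i)}=F_0$. For every $i$, these choices are made by the same symmetric rule from $(P_j)_{j\ne i}$.

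In the third stage, measure $F^{(N)}$ on the last $m$ copies. Denote the total scores of the three stages by $S_1,S_2,S_3$.

**The estimate.** Put $\Lambda_i=I-m(MJ(T_i))^{-1}J_{F^{(i)}}(T_i)$ and

$$
\Psi=(MJ(T_N))^{-1}S_3(T_N)+\frac1N\sum_{i=1}^N\Big(T_i+\Lambda_iJ_1(T_i)^{-1}s(P_i,T_i)\Big). \tag{7}
$$

Condition on the first stage. By (2), the first term has expectation $E(I-\Lambda_N)(\theta-T_N)$. The outcome $P_i$ is independent of $(T_i,\Lambda_i)$, so by (2) and symmetry every summand has expectation $E(T_N+\Lambda_N(\theta-T_N))$. Thus $\Psi$ is conditionally unbiased.

A further term recovers the information in the first stage. Put $Y_j=y(P_j)/\epsilon$ if the $j$th coin selected $F_0$, and $Y_j=0$ otherwise. These variables have mean $\theta$ and are independent of each other and of the first stage. Let $T'$ be the point of $C'$ nearest to the average of the first $\lfloor N/2\rfloor$ of them, and let $Y'$ be the average of the rest. By (2),

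$$
\Psi'=(nJ(T'))^{-1}\big(S_1(T')-n_0J_{F_0}(T')(Y'-T')\big)
$$

has mean zero given $T'$. Hence $\Phi=\Psi+\Psi'$ is unbiased at every state. It is bounded uniformly in $n$.

**The first stage.** Let $\theta\in C$ and $\delta=1/100$. All variables below are bounded by a power of $n$, so we may discard events whose probability decays faster than every power of $n$. By Bernstein's inequality we may assume that

$$
|\vartheta-\theta|\le n^{-1/8+\delta},\qquad |T'-\theta|+|Y'-\theta|\le n^{-7/16+\delta}.
$$

Then $nJ(\theta)\Psi'=S_1(\theta)+o(1)$. In view of (3), it remains to study

$$
D'=S_2(\theta)+S_3(\theta)-nJ(\theta)(\Psi-\theta).
$$

From now on we condition on the first stage. Then $D'$ has mean zero, and $J_1(\theta)=J(\theta)+O(n^{-1/8+\delta})$.

**The second stage.** We may assume that the empirical moments of $s(P_j,\theta)$ of order at most three are within $n^{-1/2+\delta}$ of their expectations. Put $G(t)=\sum_{j\le N}ss^\top(P_j,t)$. The log-likelihood of this stage has gradient $O(n^{1/2+\delta})$ at $\theta$. Its Hessian $-G(t)$ is at most $-\text{const}\cdot nI$ on $C'$, with a positive constant.

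Hence its maximizer $T$ and all the $T_i$ are interior critical points. With $h=\theta-T$ and $s_i=s(P_i,T)$, we obtain

$$
h=O(n^{-1/2+\delta}),\qquad \sum_is_i=0,\qquad T_i=T-G(T)^{-1}s_i+O(n^{-2}). \tag{8}
$$

By Lemma 1(i), $G_i/(N-1)\in\mathcal A(T_i)$. The Fisher matrix required by (6) is

$$
J(T_i)+\frac{N-1}m\Big(J(T_i)-\frac{G_i}{N-1}\Big).
$$

It belongs to $\mathcal A(T_i)$ and is within $O(n^{-1/16+\delta})$ of $J(T_i)$. By (B), all the quota equations are solvable. Therefore $\Lambda_i=(MJ(T_i))^{-1}G_i$.

Put $f(P,t)=(MJ(t))^{-1}G(t)J_1(t)^{-1}s(P,t)$. By (8), the vector $\Lambda_iJ_1(T_i)^{-1}s(P_i,T_i)$ equals

$$
f(P_i,T)-\nabla_tf(P_i,T)\,G(T)^{-1}s_i-(MJ(T))^{-1}s_is_i^\top J_1(T)^{-1}s_i+O(n^{-2}).
$$

The first term sums to zero over $i$. The average of the next two, multiplied by $n$, is a smooth function of $N/n$, $M/n$, the empirical second and third moments of the $s_i$, and the values and first derivatives of $J$ and $J_1$ at $T$. Replacing $T$ by $\theta$ and the moments by their expectations changes it by $o(1)$. Since the average of the $T_i$ is $T+O(n^{-2})$, formula (7) becomes

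$$
\Psi=T+(MJ(T_N))^{-1}S_3(T_N)+b/n+o(1/n), \tag{9}
$$

where $b$ is bounded and depends only on $n,\vartheta,\theta$.

**The third stage.** By Hoeffding's inequality, (2), (6) and (8), we may assume that $S_3(T_N)=O(n^{15/32+\delta})$ and

$$
\sum_{\text{stage 3}}ss^\top(P,T_N)=MJ(T)-G(T)+O(n^{15/32+\delta}).
$$

Both $n^{15/32+\delta}|h|$ and $m|h|^2$ tend to zero. Expanding (1), we get

$$
\begin{aligned}
S_2(\theta)&=-G(T)h+n\,\kappa_{F_\vartheta}(\vartheta)[h]+o(1),\\
S_3(\theta)&=S_3(T_N)-\big(MJ(T)-G(T)\big)h+o(1).
\end{aligned}
$$

Since $(n-M)|h|\to0$, equation (9) gives

$$
nJ(\theta)(\Psi-\theta)=S_3(T_N)-MJ(\theta)h+J(\theta)b+o(1).
$$

The random matrix $G(T)$ cancels from $D'$, which is the purpose of the quota. What remains is

$$
\begin{aligned}
D'&=M\big(J(\theta)-J(T)\big)h+n\,\kappa_{F_\vartheta}(\vartheta)[h]-J(\theta)b+o(1)\\
&=q(\sqrt n\,h)-J(\theta)b+o(1),
\end{aligned}
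$$

where $q$ is the map $q_{F_\vartheta}$ at the point $\vartheta$.

Put $\zeta=J(\vartheta)^{-1}S_2(\theta)/\sqrt N$. The expansion of $S_2$ gives $\sqrt n\,h=-\zeta+O(n^{-1/16+\delta})$, so $q(\sqrt n\,h)=q(\zeta)+o(1)$. Since $D'$ has mean zero,

$$
D'=q(\zeta)-Eq(\zeta)+o(1)\quad\text{in }L^2.
$$

The vector $\zeta$ is a normalized sum of bounded independent centred vectors, with covariance $J(\vartheta)^{-1}+o(1)$. Its moments of order at most four differ from the Gaussian ones by $o(1)$. Hence $E\|D'\|^2=\Delta(\vartheta)+o(1)$, and this is $\Delta(\theta)+o(1)$ by Lemma 2. All estimates are uniform in $\theta\in C$ and in the retained outcomes of the first stage. This proves the expansion.

Finally, $\sqrt n(\Phi-\theta)=\zeta+o(1)$ gives $nV_n\to J^{-1}$. Outside the discarded events $\Phi\in\Theta$, so the constrained estimate coincides with $\Phi$ there. $\square$

The passage from standard to complementary tomography now has an analogue for every finite informationally complete POVM.

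**Proposition 1.** *Let $F$ be an informationally complete rank-one POVM with finitely many outcomes. There are unbiased adaptive schemes, using only $F$ and POVMs obtained by rescaling its effects, such that locally uniformly on $\Theta$*

$$
nV_n\to J_F^{-1},\qquad I_n-V_n^{-1}\to0 ,
$$

*where $I_n=E_\theta SS^\top$ is the Fisher matrix of the whole experiment.*

*Proof.* Apply Theorem 2 to Example 2. Differentiating $J_F=\int\nabla p_\theta\nabla p_\theta^\top\,dF/p_\theta$ gives $q_F=0$, so $\Delta=0$. The vector $V_n^{-1}(\Phi-\theta)$ is the linear regression of $S$ on $\Phi$. Therefore

$$
0\le I_n-V_n^{-1}\le\operatorname{Cov}\big(S-nJ(\Phi-\theta)\big),
$$

and the right-hand side tends to zero by (3). $\square$

In this case one can take $F_0=F_\vartheta=F$, and the quota rule is explicit. Suppose that outcome $l$ has occurred $N_l$ times among $P_1,\dots,P_{N-1}$ and has probability $\hat p_l$ at $T_N$. In the third stage its effect is multiplied by $(M\hat p_l-N_l)/(m\hat p_l)$. When $T_N$ is a critical point and these factors are non-negative, Lemma 1(i) shows that the new effects sum to $I$.

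The same coefficient governs estimates which are not required to be unbiased.

**Theorem 3.** *Assume (A) and (B). Let $\pi$ be a $C^1$ probability density with compact support in $\Omega$ and $\int|\nabla\pi|^2/\pi<\infty$. On $\{\pi>0\}$ define $\xi$ by $(JK\xi)_b=\pi^{-1}\sum_a\partial_a(\pi(KJ)_{ab})$. Then the infimum of $\int\operatorname{Tr}WV_n\,\pi\,d\theta$ over all $\mathcal C$-schemes is*

$$
\frac1n\int c\,\pi\,d\theta+\frac1{n^2}\int\big(\Delta-\|\xi\|^2\big)\pi\,d\theta+o(n^{-2}).
$$

*Proof.* Integration by parts gives $\int E_\theta[(S+\xi)^\top KJ(\Phi-\theta)]\,\pi\,d\theta=\int c\,\pi\,d\theta$. Hence every scheme with finite error satisfies

$$
\int\big(n^2\operatorname{Tr}WV_n-nc+\|\xi\|^2\big)\pi\,d\theta=\int E_\theta\|S+\xi-nJ(\Phi-\theta)\|^2\pi\,d\theta .
$$

Nearly optimal schemes have error $O(1/n)$. For the lower bound, apply (5) with the weight $(\pi-\epsilon)_+$ and a continuous field agreeing with $\xi$ on its support. Then let $\epsilon\to0$.

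For the upper bound, take $\Phi$ from Theorem 2 and use $\Phi+(nJ(\Phi))^{-1}\tilde\xi(\Phi)$, where $\tilde\xi$ is continuous with compact support in $\Omega$. Since $S-nJ(\Phi-\theta)$ has mean zero, the right-hand side above tends to $\int(\Delta+\|\xi-\tilde\xi\|^2)\pi\,d\theta$. Let $\tilde\xi\to\xi$ in $L^2(\pi)$. $\square$

## 5 Estimations for a qubit

Let $\rho_\theta=(I+\theta\cdot\sigma)/2$, $r=|\theta|<1$ and $\tau=\sqrt{1-r^2}$. Then $H^{-1}=I-\theta\theta^\top$. The projection with Bloch vector $u$ has score $s=u/(1+u\cdot\theta)$, and the vector $y=H^{-1/2}s$ satisfies

$$
|y|^2+2y\cdot\theta/\tau=1. \tag{10}
$$

Taking expectations gives $\operatorname{Tr}H^{-1}J_F=1$.

For a spin measurement, both values of $y$ lie on a line: $y=te$, where the unit vector $e$ can be prescribed arbitrarily. From $Et=0$ and (10) we get $Et^2=1$ and $Et^3=-2e\cdot\theta/\tau$. A mixture of spin measurements therefore has

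$$
E\,yy^\top=E\,ee^\top,\qquad E\,y^{\otimes3}=-\frac2\tau E\big[(e\cdot\theta)\,e^{\otimes3}\big]. \tag{11}
$$

In particular, every $J\ge0$ with $\operatorname{Tr}H^{-1}J=1$ is the Fisher matrix of such a mixture, as is known from [3, 4].

Given a smooth positive definite $W$, put

$$
\Xi=(H^{-1/2}WH^{-1/2})^{1/2},\quad c=(\operatorname{Tr}\Xi)^2,\quad J=\frac{H^{1/2}\Xi H^{1/2}}{\operatorname{Tr}\Xi},\quad K=cH^{-1}.
$$

Then (A) and (B) hold on the whole open Bloch ball, for both $\mathcal C_{\rm all}$ and $\mathcal C_{\rm spin}$.

**Theorem 4.** *For both classes, the Bures weight $W=H$ has*

$$
c=9,\qquad \Delta=\frac{126\,r^2}{5\tau^2},
$$

*and the Euclidean weight $W=I$ has*

$$
c=(2+\tau)^2,\qquad \Delta=\frac{2(1-\tau)(2+4\tau+\tau^2)}{\tau(1+\tau)(2+2\tau+\tau^2)} .
$$

*Proof.* By continuity and rotation invariance we may take $\theta=(0,0,r)$ with $r>0$. For both weights, $J$ has a tangential eigenvalue $a(r)$ and a radial eigenvalue $b(r)$. Put

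$$
v=\tau^2b=1-2a,\qquad \alpha=\tau a',\qquad \beta=r/\tau,\qquad \gamma=\tau(b-a)/r .
$$

Differentiating the first relation gives $\tau^3b'=2\beta v-2\alpha$.

The quantity minimized in (4) is convex in $F$. It is invariant under the rotations and reflections of the Bloch sphere which fix $\theta$, so we may assume that $F$ is invariant too. Up to permutations, the only third moments of $y$ that can be non-zero are then

$$
Ey_1^2y_3=Ey_2^2y_3=-x,\qquad Ey_3^3=2x-2\beta v .
$$

The last equality follows on multiplying (10) by $y_3$.

With $z_\perp=(z_1,z_2,0)$ and $\hat\theta=\theta/r$, differentiation of $J=aI+(b-a)\hat\theta\hat\theta^\top$ gives

$$
(\partial_zJ)z=\Big(a'+\frac{b-a}r\Big)z_3z_\perp+\Big(b'z_3^2+\frac{b-a}r|z_\perp|^2\Big)\hat\theta .
$$

The vector $w=H^{1/2}Z$ has independent components with variances $1/a,1/a,1/v$. The components of $H^{-1/2}q_F(Z)$ are

$$
(\alpha+\gamma-2x)w_1w_3,\qquad(\alpha+\gamma-2x)w_2w_3,\qquad 2(x-\alpha)w_3^2+(\gamma-x)(w_1^2+w_2^2).
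$$

Thus $\Delta/c$ is the minimum, over the attainable $x$, of

$$
\frac{2(\alpha+\gamma-2x)^2}{av}+\frac{8(x-\alpha)^2}{v^2}+\frac{4(\gamma-x)^2}{a^2}.
$$

Over all real $x$, the minimizer is

$$
x_*=\alpha+\frac{v(a+v)}{2a^2+2av+v^2}(\gamma-\alpha),
$$

and the minimum is

$$
2(\gamma-\alpha)^2\,\frac{2a^2+4av+v^2}{av\,(2a^2+2av+v^2)}. \tag{12}
$$

By (11), an invariant mixture of spin measurements with $Ee_3^2=v$ has $x=\beta E[e_3^2(1-e_3^2)]$. This takes every value in $[0,2\beta av]$. It remains to check that $x_*$ lies in this interval.

For $W=H$ we have $a=v=1/3$, $\alpha=0$ and $\gamma=\beta/3$. Then $x_*=2\beta/15\le2\beta/9$, and (12) equals $14\beta^2/5$.

For $W=I$ we have $a=1/(2+\tau)$, $v=\tau a$, $\alpha=ra^2$ and $\gamma-\alpha=ra^2/(1+\tau)$. Then $0\le\alpha\le x_*\le\gamma\le2ra^2=2\beta av$. Multiplying (12) by $c=a^{-2}$ gives the stated formula. $\square$

For these two weights, spin measurements are as good as all separable measurements, even to second order. This fails for other weights. In [1] the error matrices of complementary and minimal tomography were found to be incomparable. Adaptive spin measurements can reproduce the latter to first order, but they need additional copies.

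**Proposition 2.** *Let $F$ be minimal qubit tomography, with error matrix $V_n^{\min}$, and let $W=J_FH^{-1}J_F$. Then $\operatorname{Tr}WV_n^{\min}=1/n$ on $\Theta$, while for $\mathcal C_{\rm spin}$ we have $c=1$ and $\Delta(0)=4$.*

*In particular, suppose that for a fixed $\ell$ and infinitely many $n$ there is an unbiased $\mathcal C_{\rm spin}$-scheme on $n+\ell$ copies whose error matrix is at most $V_n^{\min}$ on a fixed neighbourhood of $0$. Then $\ell\ge4$.*

*Proof.* The four effects are linearly independent, so the unbiased estimate from one copy is unique. By (2) it equals $\theta+J_F(\theta)^{-1}s(P,\theta)$ for every $\theta\in\Theta$. Hence $V_n^{\min}=(nJ_F)^{-1}$ and $\operatorname{Tr}WV_n^{\min}=1/n$.

The Bloch vectors of $F$ are $(\pm1,\pm1,\pm1)/\sqrt3$, with an even number of minus signs. Therefore $J_F(0)=I/3$ and

$$
(\partial_zJ_F(0))z=-\frac2{3\sqrt3}\,(z_2z_3,\ z_1z_3,\ z_1z_2).
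$$

By (11), every mixture of spin measurements has vanishing third moments at $\theta=0$. Since $Z$ has covariance $3I$, we get $\Delta(0)=3\cdot\frac4{27}\cdot9=4$.

For the last assertion, note that $(n+\ell)^2\big(1/n-1/(n+\ell)\big)\to\ell$. Apply Theorem 1 with $\pi$ concentrated near $0$, and use Lemma 2. $\square$

## 6 Conclusion

Under conditions (A) and (B), the optimal error of unbiased separable estimation is $c/n+\Delta/n^2+o(n^{-2})$, where optimality is understood after local averaging. Quotas on the outcomes remove the loss caused by fluctuations of the observed information. The remaining coefficient $\Delta$ measures how far the third moments of the available measurements are from cancelling the derivative of the optimal Fisher matrix.

For a qubit this settles the second order problem for every smooth positive definite weight on the open Bloch ball. The coefficient vanishes for the weight attached to a fixed finite informationally complete POVM, provided that its effects may be used. For the Bures and Euclidean weights it is positive away from the centre and diverges at the pure states.

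The results concern quadratic errors, so they do not give the second order term of the fidelity itself. Non-invertible states are not treated, nor are weights in dimension $k\ge3$ for which (A) or (B) fails.
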